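# Characterizing the tight quadratic majorizers of Huber-based low-rank regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth low-rank regularizers apply a Huber-type potential to each singular value, and step sizes for minimizing them can be computed from quadratic majorizers. Lobos, Salazar Cavazos, Nadakuditi and Fessler constructed a majorizer with one-sided weights and asked whether a better or a best one exists. We determine all majorizers of their form that have the smallest possible diagonal curvature, for a class of potentials that includes the hyperbola, Cauchy, Huber, Geman–McClure and Welsch functions. Majorization turns out to be equivalent to a linear assignment condition, and every solution dominates a member of an explicit family with one parameter per singular value. We also find a convexity condition on a smooth potential that is necessary for this characterization, and is sufficient for matrices with two rows. For square matrices the characterization gives the least symmetric majorizer. For any shape it gives the smallest line-search curvature available from these majorizers. Finally, for every Huber potential, the one-sided majorizer cannot be lowered, but a least majorizer fails to exist apart from trivial cases.

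## 1. Introduction

Low-rank models in inverse problems can be imposed through smooth regularizers of the form

$$R_\psi(X)=\sum_{k=1}^M\psi(\sigma_k(X)),\qquad X\in\mathbb C^{M\times N},$$

where $\psi$ is a Huber potential with weighting function $\omega(t)=\psi'(t)/t$. We assume $M\le N$ throughout, since the other case follows by transposition. Lobos, Salazar Cavazos, Nadakuditi and Fessler [1] developed this approach for global and patch-based models, and obtained step sizes from majorizers of $R_\psi$.

Let $S=U\operatorname{diag}(s)V^*$ be a full singular value decomposition (SVD) with $s_1\ge\dots\ge s_M$, so that $\nabla R_\psi(S)=U\operatorname{diag}(\psi'(s_k))V^*$. For a real $M\times N$ matrix $G$, they consider

$$Q(X;S,G)=R_\psi(S)+\operatorname{Re}\langle\nabla R_\psi(S),X-S\rangle+\frac12\sum_{k,l}G_{kl}\big|[U^*(X-S)V]_{kl}\big|^2. \tag{1.1}$$

We call $G$ *majorizing* at $S$ if $R_\psi(X)\le Q(X;S,G)$ for all $X$. One such quadratic lies below another exactly when the matrices $G$ are ordered entrywise, which we denote by $\le$. The symbol $\preceq$ denotes the semidefinite order.

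The main theorem of [1] (Theorem 3.1 there) shows that the one-sided choice $G^{\mathrm W}_{kl}=\omega(s_k)$ is majorizing, as is the larger constant $\omega(0)$. Section 7 of [1] asks whether a least majorizing $G$ exists, and whether any is smaller than $G^{\mathrm W}$. Every majorizing $G$ has $G_{kk}\ge\omega(s_k)$ (Theorem 4.1). Both questions therefore concern *tight* matrices, by which we mean those with $G_{kk}=\omega(s_k)$ for all $k$.

The same quadratics underlie iteratively reweighted least squares. One-sided weights were used in [2, 3]. Two-sided weights were introduced in [4], using a harmonic mean, and geometric means were used for a smoothed log-determinant in [5]. A majorization statement covering the latter appears in [6, Theorem 2.4]. The closest work is by Kümmerle, Masak and Stöger [7]. For the nuclear norm smoothed by Huber's function, they prove that the harmonic mean of $\omega(s_k)$ and $\omega(s_l)$ is majorizing and that no smaller power mean is. Their optimality result concerns one potential and a one-parameter family of weights.

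In this work we compare all tight matrices. The answer involves a sum of a row term and a column term. Decompositions of this kind are known to describe, up to constants, the Schur multipliers between certain Schatten classes [8, 9]. A majorizer must touch the regularizer, so here no constant can be lost. Our contributions are these:

- We give a necessary and sufficient condition for a tight $G$ to be majorizing, under either of two conditions on $\psi$. These cover both potentials used in the experiments of [1], the potential of [7], and several other nonconvex potentials.
- We show that the characterization forces a convexity condition on a smooth potential. For $M=2$ this condition is exact. For the family $(\delta^2+t^2)^{p/2}$ we find, in every dimension, exactly which $p<2$ are allowed.
- We answer both questions of [1] in the negative, for every Huber potential with nonconstant $\omega$ and every $M\ge2$.
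- We identify two kinds of optimality that are attained: among symmetric $G$, and along a given search direction.

Section 2 introduces the functions and conditions that we need. Section 3 states the characterization and its converse. Section 4 treats optimal majorizers and line search, and Section 5 discusses what remains open. The proofs are in the appendices.

## 2. Huber potentials and their dual functions

### 2.1. Dual functions

A *Huber potential* is an even differentiable function $\psi$ whose weighting function $\omega$ is bounded, nonnegative and nonincreasing on $(0,\infty)$. We write $\omega(0)$ and $\omega(\infty)$ for its limits, and we subtract a constant so that $\psi(0)=0$. Huber's scalar majorizer [10], [1, Section 2.1] can be written as

$$\psi(t)\le\gamma(s)+\tfrac12\omega(s)t^2,\qquad \gamma(s):=\psi(s)-\tfrac12\omega(s)s^2, \tag{2.1}$$

with equality at $t=s$. For $u\in\mathbb R$ and $x\ge0$, define

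$$c(u)=\sup_{t\ge0}\Big(\psi(t)-\tfrac12ut^2\Big)\in[0,\infty],\qquad w(x)=\sup_{t>0}\frac{2(\psi(t)-x)}{t^2}.$$

The function $c$ is the dual function of half-quadratic regularization [11]. The number $w(x)$ is the smallest curvature of an even parabola that has height $x$ at the origin and lies above $\psi$.

We call $\psi$ *regular* if, for some $t_0\ge0$, the function $\omega$ is constant on $[0,t_0]$ and is $C^1$ with $\omega'<0$ on $(t_0,\infty)$. In that case we set $J=(\omega(\infty),\omega(0))$ and $\gamma_\infty=\sup\gamma$, and we define a $C^1$ function $\varphi$ on $J$ by

$$\varphi(\omega(t))=2/t^2,\qquad t>t_0.$$

**Lemma 2.1.** *Let $\psi$ be a Huber potential.*

*(i) Both $c$ and $w$ are convex and nonincreasing. The function $w$ is continuous, with $\omega(\infty)\le w\le\omega(0)$. For $x\ge0$,*

$$c(u)\le x\iff u\ge w(x),\qquad\text{and}\qquad \psi(t)\le x+\tfrac12w(x)t^2\ \text{ for all }t. \tag{2.2}$$

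*(ii) For $s\ge0$ we have $c(\omega(s))=\gamma(s)$ and $w(\gamma(s))=\omega(s)$. The function $\gamma$ is continuous and nondecreasing on $[0,\infty)$.*

*(iii) If $\psi$ is regular, then $w:(0,\gamma_\infty)\to J$ is a bijection with inverse $c$, and $c'=-1/\varphi$ on $J$. Moreover, $w$ is $C^1$ on $(0,\infty)$, with $w'=-\varphi\circ w$ on $(0,\gamma_\infty)$ and $w'=0$ on $[\gamma_\infty,\infty)$.*

The proof is in Appendix A.

### 2.2. Two conditions on the potential

For a $C^1$ function $f$, let $f^{[1]}(u,v)=(f(u)-f(v))/(u-v)$, with $f^{[1]}(u,u)=f'(u)$. The matrices $[f^{[1]}(u_i,u_j)]_{i,j}$ are its *Loewner matrices*. A real symmetric matrix is *conditionally positive semidefinite* if its quadratic form is nonnegative on vectors whose entries sum to zero. We use [12, Chapter V] for operator monotone and operator convex functions.

Our sufficient conditions are the following.

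- **(A)** $w$ is operator convex on $[0,\infty)$.
- **(B$_M$)** $\psi$ is regular, and every $M\times M$ Loewner matrix of $\varphi$ on $J$ is conditionally positive semidefinite.

If $\varphi$ is operator monotone, its Loewner matrices are positive semidefinite, so (B$_M$) holds for every $M$.

Many common potentials belong to the family (see [13])

$$\psi_p(t)=\frac{\delta^2}{p}\Big((1+t^2/\delta^2)^{p/2}-1\Big),\qquad p<2,\quad\delta>0,$$

where $\psi_0$ is defined as a limit. The values $p=1,0,-2$ give the hyperbola, Cauchy and Geman–McClure potentials.

**Proposition 2.2 (Examples).**

*(i) Condition (A) holds for $\psi_p$ with $1\le p<2$, and for Huber's function, $\omega(t)=\min(1,\delta/t)$.*

*(ii) Condition (B$_M$) holds for every $M$ for $\psi_p$ with $p\le0$, for the Welsch potential, $\omega(t)=e^{-t^2/(2\delta^2)}$, and for the clipped logarithm, $\omega(t)=\min(1,\delta^2/t^2)$.*

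*(iii) For $\psi_p$ with $0<p<1$, the derivative $\varphi'$ is not convex.*

The proof is in Appendix B.

## 3. Tight majorizers for Huber-based low-rank regularizers

Fix $S$ and write $\gamma_k=\gamma(s_k)$. Let $\mathcal B$ be the set of $b\in\mathbb R^N$ with $0\le b_k\le\gamma_k$ for $k\le M$ and $b_l=0$ for $l>M$. For $b\in\mathcal B$ define

$$G^b_{kl}=w(\gamma_k-b_k+b_l). \tag{3.1}$$

Each $G^b$ is tight by Lemma 2.1(ii). The choice $b=0$ gives $G^{\mathrm W}$.

**Theorem 3.1 (Characterization of tight majorizers).** *Let $\psi$ be a Huber potential and let $G$ be tight at $S$. Consider the following statements.*

*(a) $G$ is majorizing at $S$.*

*(b) For every injection $\pi:\{1,\dots,M\}\to\{1,\dots,N\}$,*

$$\sum_{k=1}^M c(G_{k,\pi(k)})\le\sum_{k=1}^M\gamma_k.$$

*(c) $G\ge G^b$ for some $b\in\mathcal B$.*

*Then (a) implies (b), and (b) is equivalent to (c). If $\psi$ satisfies (A) or (B$_M$), all three are equivalent.*

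The proof is in Appendix D. Statement (b) says that the majorization holds whenever $U^*XV$ has at most one nonzero entry in each row and each column. It can be checked by solving one linear assignment problem. The substantial implication is (c) $\Rightarrow$ (a), which rests on the following inequality.

**Proposition 3.2 (Two-sided bound).** *Suppose that $\psi$ satisfies (A) or (B$_M$). For all $X\in\mathbb C^{M\times N}$ and all nonnegative vectors $a\in\mathbb R^M$ and $b\in\mathbb R^N$,*

$$R_\psi(X)\le\sum_k a_k+\sum_l b_l+\frac12\sum_{k,l}w(a_k+b_l)|X_{kl}|^2. \tag{3.2}$$

The proof is in Appendix C. Appendix D derives from it the exact formula

$$\sup_X\Big(R_\psi(X)-\frac12\sum_{k,l}G_{kl}|X_{kl}|^2\Big)=\max_\pi\sum_{k=1}^M c(G_{k,\pi(k)}), \tag{3.3}$$

valid under the same hypothesis for every real matrix $G$, tight or not.

The next theorem shows that some hypothesis on $\psi$ is needed, and identifies it exactly for two rows.

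**Theorem 3.3 (Converse).** *Let $\psi$ be regular and $2\le M\le N$. If (a) and (b) are equivalent for every $S$ and every tight $G$, then $\varphi'$ is convex on $J$. When $M=2$, convexity of $\varphi'$ is also sufficient for this equivalence.*

The proof is in Appendix E. Combining Theorems 3.1 and 3.3 with Proposition 2.2 settles the family $\psi_p$ in all dimensions.

**Corollary 3.4.** *Let $2\le M\le N$ and $\psi=\psi_p$. Then (a) and (b) are equivalent for every $S$ and every tight $G$ if and only if $p\le0$ or $1\le p<2$.*

## 4. Optimal majorizers and their line search functions

We first answer the questions of [1]. No hypothesis beyond the Huber conditions is needed.

**Theorem 4.1 (No least majorizer).** *Let $\psi$ be any Huber potential.*

*(i) Every $G$ that is majorizing at $S$ has $G_{kk}\ge\omega(s_k)$ for all $k$.*

*(ii) If $G$ is majorizing at $S$ and $G\le G^{\mathrm W}$, then $G=G^{\mathrm W}$.*

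*(iii) If $\omega(s_1)<\omega(s_M)$, then the majorizing matrices at $S$ have no least element.*

The proof is in Appendix F. Part (iii) applies to some $S$ whenever $M\ge2$ and $\omega$ is not constant.

A least majorizer does exist once rows and columns are treated alike. Define the *balanced* matrix

$$G^{\mathrm{bal}}_{kl}=w\Big(\frac{\gamma_k+\gamma_{\min(l,M)}}2\Big).$$

**Corollary 4.2 (The balanced majorizer).** *Suppose that $\psi$ satisfies (A) or (B$_M$).*

*(i) $G^{\mathrm{bal}}$ is tight and majorizing, and no other majorizing matrix lies below it.*

*(ii) Every tight majorizing $G$ satisfies $(G_{kl}+G_{lk})/2\ge G^{\mathrm{bal}}_{kl}$ for $k,l\le M$. Thus, when $M=N$, the matrix $G^{\mathrm{bal}}$ is the least symmetric tight majorizing matrix.*

*(iii) Let $k,l\le M$ and $s_k\ne s_l$. For the hyperbola, $G^{\mathrm{bal}}_{kl}$ is strictly below the harmonic mean of $\omega(s_k)$ and $\omega(s_l)$. For the Cauchy potential it is strictly below their geometric mean.*

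The proof is in Appendix G. The entries are easy to compute. For the hyperbola,

$$w(x)=1+y-\sqrt{y^2+2y},\qquad y=x/\delta^2.$$

For the Cauchy potential, $w(x)$ is the root $u\in(0,1]$ of $u-1-\log u=2x/\delta^2$.

For Huber's function, the leading $M\times M$ block of $G^{\mathrm{bal}}$ is the harmonic mean of [7]. For square matrices, Corollary 4.2 therefore extends its optimality from power means to all symmetric tight weights. For $M<N$, the weights of [7] pad the singular values with zeros, whereas $G^{\mathrm{bal}}$ repeats $s_M$. The additional columns are then strictly smaller whenever $s_M>\delta$.

In a line search, the majorizer can be chosen after the direction is known.

**Corollary 4.3 (Optimal line-search curvature).** *Suppose that $\psi$ satisfies (A) or (B$_M$). Given a direction $\Delta$, put $D=U^*\Delta V$ and*

$$\kappa(b)=\sum_{k,l}w(\gamma_k-b_k+b_l)|D_{kl}|^2,\qquad b\in\mathcal B.$$

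*Then, for all $b\in\mathcal B$ and $\alpha\in\mathbb R$,*

$$R_\psi(S+\alpha\Delta)\le R_\psi(S)+\alpha\operatorname{Re}\langle\nabla R_\psi(S),\Delta\rangle+\tfrac12\kappa(b)\alpha^2.$$

*The function $\kappa$ is convex. Its minimum over $\mathcal B$ is the smallest curvature along $\Delta$ of any tight majorizer of the form (1.1).*

The proof is in Appendix G. The curvature obtained from $G^{\mathrm W}$ in [1] is $\kappa(0)$. Every $b\in\mathcal B$ gives a valid bound, so the minimization may be stopped early, and it needs no further SVD. For local low-rank models, $b$ can be chosen separately on each patch.

**Remark 4.4.** The gain over $\kappa(0)$ is unbounded. Let $S$ have rank $K$ with $1\le K<M$, and let $D\ne0$ be supported on the entries with $k>K\ge l$. Then $\kappa(0)=\omega(0)\|\Delta\|_F^2$, while the balanced curvature is at most $w(\gamma_K/2)\|\Delta\|_F^2$. By Corollary 4.2(iii), their ratio is less than $2\delta/s_K$ for the hyperbola and less than $\delta/s_K$ for the Cauchy potential.

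## 5. Discussion and conclusion

For the potentials of Proposition 2.2(i) and (ii), we have described every tight majorizer of the form (1.1). The one-sided majorizer is a vertex of the box $\mathcal B$. It cannot be improved in all directions at once, but other points of the box can be far better along a given direction.

For $M\ge3$, a gap remains between our sufficient conditions and the necessary condition of Theorem 3.3. We do not know whether convexity of $\varphi'$ always suffices. Kumar and Meka [14] recently proved a trace inequality of a similar kind, in all dimensions, assuming only that a second derivative is convex. This makes a positive answer plausible, but we have not derived one. When $\varphi'$ is not convex, condition (b) is necessary but not sufficient, and we do not describe the tight majorizers.

We have not treated the weighted regularizers of [1], and we report no experiments. The effect on reconstruction time will depend on how much of the line-search curvature comes from the regularizer rather than the data term.

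## Appendix A. Proof of Lemma 2.1

(i) Both $c$ and $w$ are suprema of nonincreasing affine functions, so they are convex, nonincreasing and lower semicontinuous. The bounds on $w$ follow from $\omega(\infty)t^2/2\le\psi(t)\le\omega(0)t^2/2$. Convexity gives continuity of $w$ on $(0,\infty)$. Monotonicity and lower semicontinuity give continuity at $0$. Each side of the equivalence in (2.2) says that $\psi(t)\le x+ut^2/2$ for all $t$. Taking $u=w(x)$ gives the inequality in (2.2).

(ii) The identities follow from (2.1) and its equality case. For $w(0)=\omega(0)$, let $t\downarrow0$ in the definition of $w$. The function $\gamma=c\circ\omega$ is nondecreasing. Since $\omega$ is monotone, $\psi'(t)=t\omega(t)$ can have only jump discontinuities, and a derivative has none. Hence $\omega$ and $\gamma$ are continuous.

(iii) We have $\gamma(t_0)=0$ and $\gamma'(t)=-\omega'(t)t^2/2>0$ for $t>t_0$. Differentiating $w(\gamma(t))=\omega(t)$ gives $w'(\gamma(t))=-2/t^2$. This proves the claims on $(0,\gamma_\infty)$ and $J$. If $\gamma_\infty<\infty$, then $w=\omega(\infty)$ on $[\gamma_\infty,\infty)$ by (i). Also $w'(\gamma(t))\to0$ as $t\to\infty$, so $w$ is $C^1$ across $\gamma_\infty$. ∎

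## Appendix B. Proof of Proposition 2.2

We use the following facts from [12, Chapter V]. The functions $y^\alpha$, for $0<\alpha\le1$, and $\log y$ are operator monotone on $(0,\infty)$. The function $-1/y$ is operator monotone on each open half-line. A nonnegative operator monotone function on $[0,\infty)$ is operator concave.

Changing $\delta$ rescales the argument of $w$ and the values of $\varphi$, so we take $\delta=1$. For $\psi_p$, put $\alpha=2/(2-p)$. Then $u=\omega(t)$ means $t^2=u^{-\alpha}-1$, and

$$\varphi(u)=\frac{2u^\alpha}{1-u^\alpha},\qquad 0<u<1. \tag{B.1}$$

(i) Let $1\le p<2$ and $q=\alpha-1\ge1$. Integrate $c'=-1/\varphi$ with $c(1)=0$. This shows that $w(x)$ is the unique root $u\in(0,1]$ of

$$u^{-q}+qu=z(x),\qquad z(x):=2qx+q+1.$$

Define $w_0=0$ and $w_{n+1}=(z-qw_n)^{-1/q}$. By induction, $0\le w_n\le w_{n+1}\le w$. The limit solves the same equation, so it equals $w$.

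If $-w_n$ is operator monotone, then $z-qw_n$ is positive and operator monotone. Since $-y^{-1/q}$ is operator monotone, so is $-w_{n+1}$. Passing to the limit, $1-w$ is nonnegative and operator monotone on $[0,\infty)$. Hence $w$ is operator convex.

For Huber's function, $w(x)=1/(1+2x)$, which is operator convex for the same reason.

(ii) If $p\le0$, then $0<\alpha\le1$. Thus (B.1) is a composition of the operator monotone functions $u^\alpha$ and $2y/(1-y)$ on $(0,1)$. The Welsch potential has $\varphi(u)=-1/\log u$, and the clipped logarithm has $\varphi(u)=2u$. Both are operator monotone on $(0,1)$.

(iii) If $0<p<1$, then $1<\alpha<2$. Expanding $\varphi(u)=2\sum_{j\ge1}u^{j\alpha}$ gives

$$\varphi'''(u)\sim2\alpha(\alpha-1)(\alpha-2)u^{\alpha-3}<0\qquad\text{as }u\downarrow0.\qquad∎$$

## Appendix C. Proof of Proposition 3.2

Write $X=\sum_{j=1}^M\sigma_j\mathbf u_j\mathbf v_j^*$ with orthonormal singular vectors.

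### C.1. The one-sided bound

The following is a restatement of the one-sided majorization of [1]. It holds for every Huber potential.

**Lemma C.1.** *For $A\succeq0$ of order $M$,*

$$R_\psi(X)\le\operatorname{tr}A+\tfrac12\operatorname{tr}(X^*w(A)X).$$

*The same holds with $X^*$ in place of $X$ on the right and $A\succeq0$ of order $N$.*

*Proof.* Put $\xi_j=\mathbf u_j^*A\mathbf u_j$. Then $\sum_j\xi_j\le\operatorname{tr}A$, and Jensen's inequality gives $w(\xi_j)\le\mathbf u_j^*w(A)\mathbf u_j$. Now sum the inequalities $\psi(\sigma_j)\le\xi_j+w(\xi_j)\sigma_j^2/2$ from (2.2). For the second statement use $\mathbf v_j$ instead. ∎

### C.2. The proof under (A)

We apply an operator Jensen inequality to left and right multiplications, a device familiar from the theory of quasi-entropies [15]. The proof in [7] for Huber's function uses a Sylvester equation and repeated pinching.

Davis's inequality [16], [12, Theorem V.2.1] states that $w(E^*TE)\preceq E^*w(T)E$ when $w$ is operator convex on $[0,\infty)$, $T\succeq0$, and $E$ is an isometry.

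Let $A=\operatorname{diag}(a)$ and $B=\operatorname{diag}(b)$, and let $T(Y)=AY+YB$ act on $\mathbb C^{M\times N}$. The matrix units are eigenvectors of $T$, with eigenvalues $a_k+b_l$. The matrices $e_j=\mathbf u_j\mathbf v_j^*$ are orthonormal, and

$$\langle Te_j,e_i\rangle=\delta_{ij}\xi_j,\qquad \xi_j:=\mathbf u_j^*A\mathbf u_j+\mathbf v_j^*B\mathbf v_j\ge0.$$

So the compression of $T$ to the span of the $e_j$ is diagonal. This span contains $X$, and Davis's inequality gives

$$\sum_{k,l}w(a_k+b_l)|X_{kl}|^2=\langle w(T)X,X\rangle\ge\sum_jw(\xi_j)\sigma_j^2.$$

Also $\sum_j\xi_j\le\operatorname{tr}A+\operatorname{tr}B$. Summing $\psi(\sigma_j)\le\xi_j+w(\xi_j)\sigma_j^2/2$ proves (3.2). ∎

### C.3. The proof under (B$_M$)

Here $w$ need not be operator convex. We instead lower the largest entries of $b$ continuously to zero, minimizing over the row term as we go.

Two classical facts are needed. A $C^1$ function on an open interval is monotone on Hermitian matrices of order $n$ if and only if its $n\times n$ Loewner matrices are positive semidefinite [17]. The entrywise exponential of a conditionally positive semidefinite matrix is positive semidefinite [18]. The idea of generating monotone matrix functions by a flow, as in the next lemma, goes back to Loewner [19].

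**Lemma C.2.** *Assume (B$_M$) and let $0<\theta<\gamma_\infty$. Then $\Theta_\theta(u):=w(c(u)-\theta)$ is monotone on Hermitian matrices of order at most $M$ with spectrum in $(\omega(\infty),w(\theta)]$.*

*Proof.* Take $u_1,\dots,u_M$ in the interior of this interval. By Lemma 2.1(iii), the curves $u_i(\tau)=w(c(u_i)-\tau)$ stay in $J$ for $0\le\tau\le\theta$ and satisfy $u_i'(\tau)=\varphi(u_i(\tau))$. We claim that

$$\Theta_\theta^{[1]}(u_i,u_j)=\exp\int_0^\theta\varphi^{[1]}(u_i(\tau),u_j(\tau))\,d\tau.$$

For $u_i\ne u_j$, this follows by differentiating $\log|u_i(\tau)-u_j(\tau)|$. For $u_i=u_j$, differentiate $\log\varphi(u_i(\tau))$ and use $\Theta_\theta'(u)=\varphi(\Theta_\theta(u))/\varphi(u)$.

By (B$_M$), the matrix of integrals is conditionally positive semidefinite. Hence the Loewner matrices of $\Theta_\theta$ of order at most $M$ are positive semidefinite. This gives monotonicity on the interior, and continuity extends it to the endpoint. ∎

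Let $x_1,\dots,x_N$ be the columns of $X$. For $\beta\ge0$ and $A\succeq0$ of order $M$, put $b_l^\beta=\min(b_l,\beta)$ and define

$$F(A,\beta)=\operatorname{tr}A+\sum_{l=1}^N\Big(b_l^\beta+\tfrac12x_l^*w(A+b_l^\beta I)x_l\Big),\qquad m(\beta)=\min_{A\succeq0}F(A,\beta).$$

We have $F(A,\beta)\ge\operatorname{tr}A$, and $F(0,\beta)$ is bounded in $\beta$. So the minimum can be taken over a compact set independent of $\beta$. It is therefore attained, and $m$ is continuous.

Lemma C.1 gives $m(0)\ge R_\psi(X)$. For $\beta=\max_lb_l$, the value $F(\operatorname{diag}(a),\beta)$ is the right side of (3.2). It remains to prove that $m(\beta)\ge m(0)$ for all $\beta$.

Fix $\beta>0$ and a minimizer $A$. Let $L=\{l:b_l\ge\beta\}$, and let $Y$ be the matrix with columns $x_l$, $l\in L$. The key estimate is

$$-\tfrac12\operatorname{tr}\big(Y^*w'(A+\beta I)Y\big)\le|L|. \tag{C.1}$$

*Step 1: a perturbation of the minimizer.* Let $\mathcal H$ be the span of the eigenvectors of $A$ with eigenvalues below $\gamma_\infty-\beta$. Then $w'(A+\beta I)$ vanishes on $\mathcal H^\perp$, so (C.1) is trivial if $\mathcal H=\{0\}$. Otherwise, let $W$ be the restriction of $w(A+\beta I)$ to $\mathcal H$. Its spectrum lies in $(\omega(\infty),w(\beta)]\subset J$, and $w'(A+\beta I)=-\varphi(W)$ on $\mathcal H$.

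Take $y\in\mathcal H$. For small $\eta>0$, the matrix $W_\eta=W-\eta yy^*$ has spectrum in the same interval. Hence

$$A_\eta:=\big(c(W_\eta)-\beta I\big)\oplus A|_{\mathcal H^\perp}\succeq0.$$

For $l\in L$ we have $w(A_\eta+b_l^\beta I)=w(A+b_l^\beta I)-\eta yy^*$. For $l\notin L$, put $\theta=\beta-b_l\in(0,\beta]$. On $\mathcal H$, Lemma C.2 gives

$$w(A_\eta+b_lI)=\Theta_\theta(W_\eta)\preceq\Theta_\theta(W)=w(A+b_lI),$$

and the two outer matrices agree on $\mathcal H^\perp$. Since $A$ is a minimizer and $c'=-1/\varphi$,

$$\begin{aligned}0\le F(A_\eta,\beta)-F(A,\beta)&\le\operatorname{tr}c(W_\eta)-\operatorname{tr}c(W)-\tfrac\eta2\|Y^*y\|^2\\&=\eta\Big(y^*\varphi(W)^{-1}y-\tfrac12\|Y^*y\|^2\Big)+o(\eta).\end{aligned}$$

*Step 2: a rank bound.* Let $Y_0$ be obtained by projecting the columns of $Y$ onto $\mathcal H$. Step 1 shows that $\frac12Y_0Y_0^*\preceq\varphi(W)^{-1}$. Thus

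$$\tfrac12\varphi(W)^{1/2}Y_0Y_0^*\varphi(W)^{1/2}$$

has all its eigenvalues in $[0,1]$. Its rank is at most $|L|$, and its trace is the left side of (C.1). This proves (C.1).

*Step 3: conclusion.* For small $\varepsilon>0$, replacing $\beta$ by $\beta-\varepsilon$ changes only the terms with $l\in L$. By (C.1),

$$\begin{aligned}m(\beta-\varepsilon)&\le F(A,\beta-\varepsilon)\\&=m(\beta)-\varepsilon\Big(|L|+\tfrac12\operatorname{tr}\big(Y^*w'(A+\beta I)Y\big)\Big)+o(\varepsilon)\le m(\beta)+o(\varepsilon).\end{aligned}$$

Consequently, for any $\rho>0$ and $\beta_1>0$, the continuous function $m(\beta)+\rho\beta$ cannot attain its minimum over $[0,\beta_1]$ at a positive point. So $m(\beta_1)+\rho\beta_1\ge m(0)$. Letting $\rho\downarrow0$ completes the proof. ∎

## Appendix D. Proof of Theorem 3.1 and formula (3.3)

We use Egerváry's theorem [20, Theorem 17.1]. For a nonnegative $M\times N$ matrix $C$,

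$$\max_\pi\sum_kC_{k,\pi(k)}=\min\Big\{\sum_ka_k+\sum_lb_l:\ a,b\ge0,\ a_k+b_l\ge C_{kl}\text{ for all }k,l\Big\}.$$

Put $Z=U^*XV$, so that $R_\psi(Z)=R_\psi(X)$. For tight $G$, the terms of (1.1) that are linear in $Z$ cancel, because $\psi'(s_k)=\omega(s_k)s_k$. This leaves

$$Q(X;S,G)=\sum_k\gamma_k+\frac12\sum_{k,l}G_{kl}|Z_{kl}|^2. \tag{D.1}$$

*(a) $\Rightarrow$ (b).* Take $Z_{k,\pi(k)}=t_k\ge0$ and all other entries zero. Then (a) gives

$$\sum_k\Big(\psi(t_k)-\tfrac12G_{k,\pi(k)}t_k^2\Big)\le\sum_k\gamma_k.$$

Now take the supremum over each $t_k$.

*(b) $\Rightarrow$ (c).* Every position $(k,l)$ lies on some injection, so the nonnegative numbers $C_{kl}=c(G_{kl})$ are finite. Since $C_{kk}=\gamma_k$, the maximum in Egerváry's theorem equals $\sum_k\gamma_k$. Let $a,b$ attain the minimum. The inequalities $a_k+b_k\ge\gamma_k$ then force $a_k+b_k=\gamma_k$ for $k\le M$ and $b_l=0$ for $l>M$. Thus $b\in\mathcal B$, and (2.2) gives $G_{kl}\ge w(a_k+b_l)=G^b_{kl}$.

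*(c) $\Rightarrow$ (b).* By (2.2), $c(G_{kl})\le\gamma_k-b_k+b_l$. Sum along $\pi$ and use $\sum_kb_{\pi(k)}\le\sum_kb_k$.

*(c) $\Rightarrow$ (a), under (A) or (B$_M$).* Apply Proposition 3.2 to $Z$ with $a_k=\gamma_k-b_k$. By (D.1),

$$R_\psi(X)\le Q(X;S,G^b)\le Q(X;S,G).$$

*Formula (3.3).* The matrices used for (a) $\Rightarrow$ (b) show that the left side is at least the right side. If the right side is finite, take $a,b$ from Egerváry's theorem with $C_{kl}=c(G_{kl})$. Then $G_{kl}\ge w(a_k+b_l)$, and (3.2) gives the reverse inequality. ∎

## Appendix E. Proof of Theorem 3.3

Condition (B$_2$) says that, for all $u_1<u_2$ in $J$,

$$\frac{\varphi'(u_1)+\varphi'(u_2)}2\ge\varphi^{[1]}(u_1,u_2)=\frac1{u_2-u_1}\int_{u_1}^{u_2}\varphi'(u)\,du. \tag{E.1}$$

This is equivalent to convexity of $\varphi'$. Indeed, a convex function lies below its chords, while a continuous nonconvex function lies strictly above one of its chords on the interior of some interval. Sufficiency for $M=2$ therefore follows from Theorem 3.1. It remains to derive (E.1) from the equivalence of (a) and (b).

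Write $u_i=\omega(s_i)$ with $s_1>s_2>t_0$, and let $S=\operatorname{diag}(s_1,s_2,0,\dots,0)$. Since $\gamma_1,\gamma_2>0$, for every sufficiently small real $\tau$ there is $b\in\mathcal B$ with $b_2-b_1=\tau$. By hypothesis and Theorem 3.1, $G=G^b$ is majorizing. Its relevant entries are

$$G_{12}=w(\gamma_1+\tau),\qquad G_{21}=w(\gamma_2-\tau).$$

For real $x,y$, obtain $X$ from $S$ by setting $X_{12}=\varepsilon x$ and $X_{21}=\varepsilon y$. Its two leading squared singular values have sum $s_1^2+s_2^2+\varepsilon^2(x^2+y^2)$ and product $(s_1s_2-\varepsilon^2xy)^2$. Hence

$$\sigma_1(X)^2=s_1^2+\varepsilon^2\,\frac{s_1^2(x^2+y^2)+2s_1s_2xy}{s_1^2-s_2^2}+O(\varepsilon^4).$$

Put

$$d=\frac{u_2-u_1}{s_1^2-s_2^2}>0,\qquad \mu=u_2-ds_1^2=u_1-ds_2^2.$$

The derivative of $z\mapsto\psi(\sqrt z)$ is $\omega(\sqrt z)/2$, so

$$R_\psi(X)-R_\psi(S)=\frac{\varepsilon^2}2\Big(\mu(x^2+y^2)-2ds_1s_2xy\Big)+o(\varepsilon^2).$$

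On the other hand, $Q(X;S,G)-R_\psi(S)=\varepsilon^2(G_{12}x^2+G_{21}y^2)/2$. The difference of the two quadratic forms must be positive semidefinite, so

$$(G_{12}-\mu)(G_{21}-\mu)\ge d^2s_1^2s_2^2.$$

At $\tau=0$ the factors are $ds_2^2$ and $ds_1^2$, and equality holds. Therefore

$$g(\tau)=\log\big(w(\gamma_1+\tau)-\mu\big)+\log\big(w(\gamma_2-\tau)-\mu\big)$$

has a local minimum at $0$.

On $(0,\gamma_\infty)$ we have $w'=-\varphi(w)$ and $w''=\varphi'(w)\varphi(w)$. Also, since $\varphi(u_i)=2/s_i^2$,

$$\frac{\varphi(u_1)}{ds_2^2}=\frac{\varphi(u_2)}{ds_1^2}=\frac2{ds_1^2s_2^2}=\varphi^{[1]}(u_1,u_2)=:\lambda>0.$$

It follows that

$$0\le g''(0)=\lambda\big(\varphi'(u_1)+\varphi'(u_2)-2\lambda\big),$$

which is (E.1). ∎

## Appendix F. Proof of Theorem 4.1

(i) Replacing the $k$th diagonal entry of $U^*SV$ by a real number $t$ gives

$$\psi(t)\le\psi(s_k)+\psi'(s_k)(t-s_k)+\tfrac12G_{kk}(t-s_k)^2.$$

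Take $t=-s_k$ if $s_k>0$, and let $t\to0$ if $s_k=0$.

(ii) By (i), $G$ is tight, so it satisfies statement (b) of Theorem 3.1. Since $G_{kl}\le\omega(s_k)$, we have $c(G_{kl})\ge\gamma_k$. Statement (b) forces equality along every injection, and hence at every position. By (2.2), $G_{kl}\ge w(\gamma_k)=\omega(s_k)$.

(iii) Set $s_l=0$ for $l>M$. Lemma C.1 and (D.1) show that both $G^{\mathrm W}$ and the matrix $\widetilde G_{kl}=\omega(s_l)$ are majorizing. For the latter, use the second statement of the lemma with $A=\operatorname{diag}(\gamma_1,\dots,\gamma_M,0,\dots,0)$. A least majorizing matrix would equal $G^{\mathrm W}$ by (ii). But $\widetilde G_{M1}=\omega(s_1)<\omega(s_M)=G^{\mathrm W}_{M1}$. ∎

## Appendix G. Proofs of Corollaries 4.2 and 4.3

*Corollary 4.2.* The choice $b_k=(\gamma_k-\gamma_M)/2$ for $k\le M$ gives $b\in\mathcal B$ and $G^b=G^{\mathrm{bal}}$. So $G^{\mathrm{bal}}$ is tight and majorizing. By continuity of $\gamma$ and Lemma 2.1(ii), $c(w(x))=x$ for $0\le x\le\gamma_1$. In particular,

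$$c(G^{\mathrm{bal}}_{kl})=\frac{\gamma_k+\gamma_{\min(l,M)}}2. \tag{G.1}$$

For (ii), apply statement (b) to the transposition of $k$ and $l$. This gives $c(G_{kl})+c(G_{lk})\le\gamma_k+\gamma_l$. Convexity of $c$ and (2.2) yield the claim.

To finish (i), let $G\le G^{\mathrm{bal}}$ be majorizing. It is tight by Theorem 4.1(i), and by (ii) its leading $M\times M$ block equals that of $G^{\mathrm{bal}}$. Let $l>M$.

For $k<M$, use the injection that sends $k$ to $l$, sends $M$ to $k$, and fixes the other indices. It gives $c(G_{kl})+c(G_{Mk})\le\gamma_k+\gamma_M$. By (G.1), $c(G_{kl})\le(\gamma_k+\gamma_M)/2$. For $k=M$, the injection that only sends $M$ to $l$ gives the same bound. Hence $G\ge G^{\mathrm{bal}}$ by (2.2).

For (iii), on $0<u\le1$ the dual functions are

$$c(u)=\tfrac{\delta^2}2(u+1/u-2)\quad\text{(hyperbola)},\qquad c(u)=\tfrac{\delta^2}2(u-1-\log u)\quad\text{(Cauchy)}.$$

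The first is strictly convex in $1/u$, and the second is strictly convex in $\log u$. Let $\bar u$ be the harmonic or geometric mean of $\omega(s_k)$ and $\omega(s_l)$, respectively. Then $c(\bar u)<(\gamma_k+\gamma_l)/2=c(G^{\mathrm{bal}}_{kl})$. Since $c$ is nonincreasing, $G^{\mathrm{bal}}_{kl}<\bar u$. ∎

*Corollary 4.3.* The bound is $R_\psi\le Q(\cdot\,;S,G^b)$ evaluated at $S+\alpha\Delta$. The function $\kappa$ is convex and continuous because $w$ is. By Theorem 3.1, any tight majorizing $G$ dominates some $G^b$, so its curvature $\sum_{k,l}G_{kl}|D_{kl}|^2$ is at least $\kappa(b)$. ∎
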